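# A sharp complexity threshold for robust Pareto solutions of strongly monotone stochastic vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust weighted expected residual minimization model of Zhao, Peng and Zhao minimizes the largest expected gap over a set of weights. Its minimizers need not solve the vector variational inequality. We ask how close to the optimal value $\theta^*$ an exact solution of the expected value problem can come, and whether suitable weights can be computed. Let the weight set $W$ be a polytope, and let the weighted operators be strongly monotone in mean and Lipschitz in mean square, with condition number $K$. For a matching range of regularization parameters, some exact solution has value at most $K\theta^*$, and the factor $K$ is best possible. The complexity of reaching $\rho K\theta^*$ is governed by a geometric invariant $\tau(W)$. For affine problems on an orthant and any fixed rational $W$ of positive dimension, the task is NP-hard for $0<\rho<1$, PPAD-complete for $1<\rho<\tau(W)$, and solvable in polynomial time for $\rho>\tau(W)$. The threshold is $m/2$ for the simplex of $m$ weights, and $2$ for centrally symmetric polytopes of dimension at least two. When $m$ is part of the input, every constant $\rho>1$ is PPAD-hard even if $K$ is polynomial in $m$.

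*Keywords:* Stochastic vector variational inequalities, robust weighted expected residual minimization, robust Pareto solution, PPAD.

*2020 MSC:* 90C33, 90C29, 90C15, 68Q17.

## 1. Introduction

Vector variational inequalities (VVI), introduced by Giannessi [9], describe equilibria under several criteria. They are usually solved by scalarization. Each weight vector gives a scalar variational inequality, and the solutions of these problems make up the solution set of the VVI [14]. This leaves open which weights to use.

In multiobjective optimization, Hu and Mehrotra [12] proposed minimizing the worst weighted sum of the objectives over a set of plausible weights. For convex objectives this is a convex program, and its solution is both weakly Pareto optimal and robust to the weights. A VVI has no objective values. Zhao, Peng and Zhao [20] therefore used the regularized gap function [6] in their place, in the expected residual minimization (ERM) framework of [3, 15]. They proved that sample average approximation of the resulting minimax problem converges, and that a point of value zero solves the VVI. But the value is zero only if one point solves every scalarization. When the criteria conflict, a minimizer may solve none of them.

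The aim behind the model is a *robust Pareto solution*: an exact solution whose residual under the worst weight is close to the optimum $\theta^*$. We determine how good such a solution can be and how hard it is to find. We assume that the weight set $W$ is a polytope and that the weighted operators satisfy the strong monotonicity and Lipschitz condition (A) of Section 2, with condition number $K$.

1. Some weight in $W$ gives a solution of the expected value problem whose worst-case residual is at most $K\theta^*$. The factor $K$ is best possible (Theorem 3.1).
2. There is a number $\tau(W)$, depending only on the shape of $W$, such that bisection reaches $\rho K\theta^*$ to any accuracy for every $\rho>\tau(W)$ (Theorem 3.4). For affine problems on an orthant and fixed rational $W$ of positive dimension, the task is PPAD-complete if $1<\rho<\tau(W)$ and NP-hard if $0<\rho<1$ (Theorem 4.4).
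3. For the simplex of $m$ weights, which is the case treated in [20], $\tau=m/2$. For every $W$, the threshold is within a factor of two of the guarantee obtained by ignoring the data and using the Minkowski center of $W$ (Proposition 3.3).

Thus weights with a guarantee $m$ times better than that of equal weights always exist, yet no polynomial-time algorithm improves the latter guarantee by more than a factor of two unless PPAD has polynomial-time algorithms. This happens although each scalarized problem is solvable in polynomial time. For fixed $W$ our hard instances have exponentially large $K$. Theorem 4.5 gives hardness with polynomially bounded $K$ when $m$ grows.

Earlier work on the tractability of ERM gives conditions under which scalar models are convex [1, 11]. Approximation by weighted sums, with losses governed by the number of objectives, is studied for multiobjective optimization in [2]. The closest complexity result is due to Gao, Roghani, Rubinstein and Saberi [8]. In a Sperner coloring, bisection finds a cell with two colors, and they proved that finding a cell with three is PPAD-complete in every fixed dimension at least two. This phenomenon underlies our threshold, and we give a short proof of the continuous form that we need. We also use Mehta's idea [16] of simulating a circuit by a parametric linear program. The existence proof combines an inequality of the kind used for the price of anarchy [18] with the classical argument for market equilibria [7]. The main new ingredients are the invariant $\tau(W)$ and a construction of affine VVIs in which that inequality is nearly tight in a prescribed way (Proposition 4.2).

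## 2. Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $s_+=\max\{s,0\}$, $s_-=(-s)_+$ and $\operatorname{clip}(s)=\min\{s_+,1\}$. These operations and the absolute value act entrywise on vectors and matrices. Let $S\subset\mathbb R^n$ be nonempty, closed and convex. Let $F_1(x,\xi),\dots,F_m(x,\xi)\in\mathbb R^n$ be square integrable in $\xi$ for each $x\in S$. Put
$$\Lambda=\Big\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\Big\},\qquad F_\lambda=\sum_i\lambda_iF_i .$$
The expected value VVI asks for $x\in S$ such that
$$\big((y-x)^T\mathbb E F_1(x,\xi),\dots,(y-x)^T\mathbb EF_m(x,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+\quad\forall y\in S. \tag{2.1}$$
By [14, Theorem 2.1], $x$ solves (2.1) if and only if, for some $w\in\Lambda$,
$$(y-x)^T\mathbb EF_w(x,\xi)\ge0\quad\forall y\in S. \tag{2.2}$$

Let $W\subset\Lambda$ be a polytope of positive dimension with vertices $\lambda^1,\dots,\lambda^M$. For $\alpha>0$ define
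$$\phi_\alpha(x,\lambda,\xi)=\max_{y\in S}\Big\{(x-y)^TF_\lambda(x,\xi)-\frac\alpha2\|x-y\|^2\Big\},\qquad R_j(x)=\mathbb E\phi_\alpha(x,\lambda^j,\xi).$$
Since $\phi_\alpha$ is convex in $\lambda$, the objective and the optimal value of the robust weighted ERM model are
$$\theta(x)=\max_{\lambda\in W}\mathbb E\phi_\alpha(x,\lambda,\xi)=\max_jR_j(x),\qquad\theta^*=\inf_{x\in S}\theta(x).$$

The following assumption is in force throughout.

**(A)** There are $0<\mu<\beta$ with $\alpha\in[\mu,\beta]$ such that, for all $x,z\in S$ and $\lambda\in W$, the difference $e=F_\lambda(x,\xi)-F_\lambda(z,\xi)$ satisfies
$$2(x-z)^T\mathbb Ee\ \ge\ \mu\|x-z\|^2+\beta^{-1}\mathbb E\|e\|^2 .$$

We call $K=\beta/\mu$ the *condition number*. By convexity it suffices to check (A) at the vertices of $W$. Nothing is assumed about weights outside $W$. If every $F_\lambda$, $\lambda\in W$, is $\mu$-strongly monotone in mean and $L$-Lipschitz in mean square with $L>\mu$, then the inequality holds with $\beta=L^2/\mu$. Conversely, (A) implies these two properties with constants $\mu/2$ and $2\beta$.

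Consequently (2.2) has a unique solution $x(w)$ for each $w\in W$, and $x(w)$ is Lipschitz in $w$; see [5]. The identity
$$\phi_\alpha=\frac1{2\alpha}\|F_\lambda\|^2-\frac\alpha2\operatorname{dist}(x-\alpha^{-1}F_\lambda,S)^2$$
shows that $R_j$ is Lipschitz on bounded sets. Hence the functions $w\mapsto R_j(x(w))$ have a common Lipschitz constant $L_0>0$ on $W$.

**Lemma 2.1.** *For all $x,z\in S$ and $\lambda\in W$,*
$$\mathbb E\phi_\alpha(x,\lambda,\xi)\le K\,\mathbb E\phi_\alpha(z,\lambda,\xi)+\frac\beta\alpha(x-z)^T\mathbb EF_\lambda(x,\xi).$$

*Proof.* Suppress $\lambda$ and $\xi$. For $y\in S$ put $u=x-z$, $d=x-y$ and $e=F(x)-F(z)$. Since $z-y=d-u$,
$$d^TF(x)-\frac\beta2\|d\|^2\le u^TF(x)+\phi_\mu(z)+\frac\mu2\|d-u\|^2+(d-u)^Te-\frac\beta2\|d\|^2 .$$
The maximum of the last three terms over $d\in\mathbb R^n$ is
$$\frac{\mu\beta\|u\|^2-2\beta u^Te+\|e\|^2}{2(\beta-\mu)},$$
whose expectation is nonpositive by (A). Thus $\mathbb E\phi_\beta(x)\le\mathbb E\phi_\mu(z)+u^T\mathbb EF(x)$.

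For $0<\gamma\le\gamma'$, replacing $y$ by $x+(\gamma/\gamma')(y-x)$ shows that $\phi_\gamma\le(\gamma'/\gamma)\phi_{\gamma'}$. So $\phi_\alpha(x)\le(\beta/\alpha)\phi_\beta(x)$ and $\phi_\mu(z)\le(\alpha/\mu)\phi_\alpha(z)$, and the claim follows. □

For $w\in W$ and vertex indices $j,k$, possibly equal, define
$$c_{jk}(w)=\min\{a(w):\ a\text{ affine},\ a\ge0\text{ on }W,\ a(\lambda^j)\ge1,\ a(\lambda^k)\ge1\}. \tag{2.3}$$
This is a linear program whose feasible set does not depend on $w$, so $c_{jk}$ is continuous. Clearly
$$\max\{c_{jj},c_{kk}\}\le c_{jk}\le\min\{1,\ c_{jj}+c_{kk}\}.$$
For $W=\Lambda$ we have $c_{jj}(w)=w_j$, and $c_{jk}(w)=w_j+w_k$ when $j\ne k$.

**Lemma 2.2.** *Let $w=\sum_jp_j\lambda^j$ for a probability vector $p$, and let $x=x(w)$. Then*
$$\sum_jp_jR_j(x)\le K\theta^*,\qquad c_{jk}(w)\min\{R_j(x),R_k(x)\}\le K\theta^*\quad\text{for all }j,k.$$

*Proof.* Fix $z\in S$ and consider the affine function
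$$a(\lambda)=K\theta(z)+\frac\beta\alpha(x-z)^T\mathbb EF_\lambda(x,\xi).$$
Lemma 2.1 gives $a(\lambda^j)\ge R_j(x)\ge0$ for every $j$. Hence the left sides of both inequalities are at most $a(w)$. By (2.2), $a(w)\le K\theta(z)$. Take the infimum over $z$. □

## 3. Robust weighted Pareto solutions

We first settle existence.

**Theorem 3.1.** *There is $w\in W$ with $\theta(x(w))\le K\theta^*$. For every $W$ and every $K>1$, the factor $K$ is best possible.*

*Proof.* For each $j$, consider the closed set of probability vectors $p$ with
$$R_j\Big(x\Big(\sum_kp_k\lambda^k\Big)\Big)\le K\theta^*.$$
By Lemma 2.2, every $p$ lies in the set of some index $j$ with $p_j>0$. The Knaster–Kuratowski–Mazurkiewicz lemma gives a point common to all $M$ sets.

For sharpness let $S=\mathbb R$, $\beta=1$ and $\mu=1/K$. Let $\xi=\pm1$ with equal probabilities, and let every criterion be
$$F_i(x,\xi)=\mu x-\xi\big(\sqrt{\mu(1-\mu)}\,x+1\big).$$
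Then (A) holds with equality, and $x(w)=0$ for all $w$. Moreover
$$2\alpha\theta(x)=\mu x^2+2\sqrt{\mu(1-\mu)}\,x+1,$$
whose minimum is $\mu$. So $\theta(0)=K\theta^*>0$. □

The proof does not say how to find $w$. To describe what can be found, define for $\rho>0$ and $w\in W$ a graph $G_\rho(w)$. Its nodes are the indices $j$ with $c_{jj}(w)<1/\rho$, and its edges are the pairs $jk$ with $c_{jk}(w)<1/\rho$. By Lemma 2.2, two residuals can both exceed $\rho K\theta^*$ at $x(w)$ only if their indices are adjacent in this graph.

**Definition 3.2.** Let $C_1,\dots,C_M$ be closed sets, possibly empty, that cover $W$. The *labels* of $w$ are the indices $j$ with $w\in C_j$. The cover is *$\rho$-coherent* if, for every $w\in W$, all labels of $w$ are nodes of one connected component of $G_\rho(w)$. Put
$$\tau(W)=\sup\{\rho>0:\ W\text{ has a }\rho\text{-coherent cover}\}.$$

A $\rho$-coherent cover is also coherent for every smaller $\rho$. Every cover is coherent for $\rho<1$, so $\tau(W)\ge1$.

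For comparison, define $\sigma(W)$ by $1/\sigma(W)=\max_{w\in W}\min_jc_{jj}(w)$. Linear programming duality gives
$$c_{jj}(w)=\max\{t\in[0,1]:w\in t\lambda^j+(1-t)W\}.$$
Hence $\sigma(W)-1$ is the least $s$ such that $-(W-w)\subset s(W-w)$ for some $w\in W$. This is Minkowski's measure of asymmetry [10], and an optimal $w$ is a Minkowski center. We have $\sigma(W)\ge2$, with equality exactly when $W$ is centrally symmetric. By Lemma 2.2, a Minkowski center satisfies $\theta(x(w))\le\sigma(W)K\theta^*$ for every instance.

**Proposition 3.3.** *We have $\sigma(W)/2\le\tau(W)\le\sigma(W)$. Moreover:*

(i) *$\sigma(\Lambda)=m$ and $\tau(\Lambda)=m/2$;*

(ii) *if $W$ is centrally symmetric and $\dim W\ge2$, then $\tau(W)=\sigma(W)=2$;*

(iii) *if $W=\{\lambda\in\Lambda:\lambda_i\le1/k\text{ for all }i\}$ for an integer $2\le k\le m/2$, then $\tau(W)=\sigma(W)=m/k$;*

(iv) *$\tau(W)>1$ if and only if $\dim W\ge2$.*

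*Proof.* For $\rho>\sigma(W)$, the graph at a Minkowski center has no nodes. This gives the upper bound. For the lower bound, label $w$ by the minimizers of $c_{jj}(w)$. Any two labels then satisfy $c_{jk}\le c_{jj}+c_{kk}\le2/\sigma(W)$.

(i) Clearly $\sigma(\Lambda)=m$. Suppose that a cover is $\rho$-coherent with $\rho>m/2$, and let $j$ be a label of the barycenter. On the segment from the barycenter to $\lambda^j$ we have $c_{jk}\ge2/m$ for all $k\ne j$. So wherever $j$ is a label on this segment, it is the only label. The segment is connected and the sets of the cover are closed, so $j$ is a label of $\lambda^j$. This contradicts $c_{jj}(\lambda^j)=1$.

(ii) Take the center as the origin of the affine hull of $W$. Let $U_w$ be the set of linear functionals $u$ with $\max_Wu=1$ and $u(w)\le0$. It is a topological sphere or closed hemisphere of positive dimension, hence connected. Label $w$ by all $j$ such that $u(\lambda^j)=1$ for some $u\in U_w$. By compactness this defines a closed cover.

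The nonempty closed sets $\{u\in U_w:u(\lambda^j)=1\}$ cover $U_w$, so their intersection graph is connected. If $u$ lies in the sets of $j$ and $k$, then $a=(1+u)/2$ shows that $c_{jk}(w)\le1/2$. Thus $\tau(W)\ge2$.

(iii) The vertices are the uniform distributions on $k$-subsets. Label $w$ by all $k$-subsets that contain an index $i$ minimizing $w_i$. The function $a(\lambda)=k\lambda_i$ shows that (2.3) is at most $k/m$ for two labels containing the same minimizer $i$. Since $k\ge2$, any two minimizers lie in a common label. Thus $\tau(W)\ge m/k$.

Conversely, for each $j$ the barycenter equals $(k/m)\lambda^j+(1-k/m)\lambda'$, where $\lambda'\in W$ is uniform on the complementary subset. So $\sigma(W)\le m/k$.

(iv) A segment is affinely equivalent to $\Lambda$ with $m=2$. If $\dim W\ge2$, then either (ii) applies or $\sigma(W)>2$. □

Next we show that every factor above $\tau(W)$ can be reached. An *evaluation* at $w$ consists of solving (2.2) and computing all $R_j(x(w))$. The method does not need $\theta^*$, and it does not minimize the nonconvex function $\theta$.

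**Theorem 3.4.** *Let $\rho>\tau(W)$ and $\varepsilon>0$. A weight $w\in W$ with*
$$\theta(x(w))\le\rho K\theta^*+\varepsilon$$
*can be found with $O(\log(2+L_0/\varepsilon))$ evaluations. The implied constant depends only on $W$ and $\rho$.*

*Proof.* Fix $\rho'\in(\tau(W),\rho)$. Choose $\eta>0$ such that every $c_{jk}$ changes by at most $1/\rho'-1/\rho$ over distances at most $\eta$. Fix a finite $\eta$-net of $W$ and evaluate all its points. Let $j(w)$ be the least index maximizing $R_j(x(w))$.

For each pair $p,q$ of net points and each index set $J$ with $j(p)\in J$ and $j(q)\notin J$, bisect the segment $[p,q]$. This gives points $p',q'$ on it with
$$\|p'-q'\|\le\varepsilon/L_0,\qquad j(p')\in J,\qquad j(q')\notin J.$$
Return the evaluated weight with the smallest value of $\theta(x(w))$.

Suppose that this value exceeds $\rho K\theta^*+\varepsilon$. By Lemma 2.2, $j(p)$ is a node of $G_\rho(p)$ for every net point $p$. After each bisection, both $R_{j(p')}$ and $R_{j(q')}$ exceed $\rho K\theta^*$ at $x(p')$. So $j(p')j(q')$ is an edge of $G_\rho(p')$.

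Let $C_j$ consist of the points of $W$ within distance $\eta$ of a net point $p$ with $j(p)=j$. These closed sets cover $W$. If $w$ is within $\eta$ of net points $p$ and $q$, then it is within $\eta$ of every point of $[p,q]$. Hence $j(p)$ and $j(q)$ are nodes of $G_{\rho'}(w)$, and every cut separating them is crossed by an edge of that graph. The cover is therefore $\rho'$-coherent, contrary to $\rho'>\tau(W)$. □

**Remark 3.5.** In convex optimization the loss need not grow with the weight set. Suppose that $F_\lambda=\nabla f_\lambda$, where each $f_\lambda(\cdot,\xi)$, $\lambda\in W$, is $\mu_0$-strongly convex and $L$-smooth on $\mathbb R^n$, with $L>\mu_0$. Then the inequality in (A) holds with $\mu=2\mu_0L/(\mu_0+L)$ and $\beta=(\mu_0+L)/2$. Also
$$\phi_L\le f_\lambda-\min_Sf_\lambda\le\phi_{\mu_0}.$$
Following [12], minimize the convex function $\max_j\mathbb E[f_{\lambda^j}-\min_Sf_{\lambda^j}]$. By the optimality conditions, the minimizer is some $x(w)$. The scaling inequality in the proof of Lemma 2.1 gives $\theta(x(w))\le(L/\mu_0)\theta^*\le4K\theta^*$, whatever $W$ is. The next section shows that such a guarantee is PPAD-hard to achieve for general VVIs.

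## 4. Complexity of the robust weighted model

An *affine instance* consists of deterministic rational affine maps $F_1,\dots,F_m$ on $S=\mathbb R^n_+$, and rational $\mu,\alpha,\beta$ satisfying (A). For a rational polytope $W$ and $\rho>0$ we consider the following problem.

**RP$(W,\rho)$.** Given an affine instance, find a rational $w\in W$ with $\theta(x(w))\le\rho K\theta^*$.

We call a search problem PPAD-complete if it is polynomial-time reducible to and from End-of-Line [17].

A *circuit* with input $w\in\Lambda$ is given by rational matrices $B\in\mathbb R^{N\times N}$ and $P\in\mathbb R^{N\times m}$, with $B$ strictly lower triangular. Its gate values $z^*=z^*(w)$ are defined by
$$z^*=(Bz^*+Pw)_+.$$
Constants are available because $\sum_iw_i=1$, and signed quantities are differences of gates. Circuits can thus simulate addition, rational scaling, max and min with polynomial overhead.

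Define $h\in\mathbb R^N$ by $h=\mathbf1+2|B|^Th$. Since $h^T(I-|B|)\ge\mathbf1^T$,
$$0\le d\le|B|d+e\quad\Longrightarrow\quad\|d\|_1\le h^Te. \tag{4.1}$$
Define the linear map
$$A(w)(t,z,\pi)=\big(Bz+tPw-z,\ \ \pi-B^T\pi-th,\ \ h^Tz-\pi^TPw\big),$$
which depends affinely on $w$.

A *bound* for the circuit is an integer $\Gamma\ge2$ that is at least $\|h\|_1$, $h^T|P|\mathbf1$ and $\max_{w\in\Lambda}\|A(w)\|$. By (4.1), $\|z^*\|_1\le\Gamma$. A bound can be computed in polynomial time. Since $h=\sum_k(2|B|^T)^k\mathbf1$, a circuit of bounded depth has a bound that is polynomial in $N$, $m$ and the largest absolute value of a coefficient.

The next lemma is a quantitative form of the simulation in [16, Section 4].

**Lemma 4.1.** *Let $w\in\Lambda$ and $\eta\ge0$.*

(i) *There is $p$ with $0\le p\le2h$ and $A(w)(1,z^*,p)\le0$.*

(ii) *If $(t,z,\pi)\ge0$ and $A(w)(t,z,\pi)\le\eta\mathbf1$, then $\|z-tz^*\|_1\le6\Gamma^2\eta$.*

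*Proof.* Let $Z$ be the diagonal matrix with $Z_{ii}=1$ if $z_i^*>0$ and $Z_{ii}=0$ otherwise. Define $v$ by $v=h+B^TZv$, and put $p=Zv$. Backward induction gives $\mathbf1\le v\le2h$. For $e=z-Z(Bz+tPw)$ we have
$$v^Te=h^Tz-t\,p^TPw .$$
At $(t,z)=(1,z^*)$ we have $e=0$, so $h^Tz^*=p^TPw$. Also $p-B^Tp-h=p-v\le0$ and $Bz^*+Pw\le z^*$. This proves (i).

Under the hypothesis of (ii), $e\ge-\eta\mathbf1$. Since $Pw\le(I-B)z^*$,
$$h^Tz\le\pi^T(I-B)z^*+\eta\le t\,h^Tz^*+\eta(\|z^*\|_1+1).$$
Hence $v^Te\le2\Gamma\eta$, and
$$\|e\|_1\le v^T|e|\le2\Gamma\eta+2\eta\|v\|_1\le6\Gamma\eta.$$
Finally $z-tz^*=ZB(z-tz^*)+e$, so (4.1) gives the claim. □

We now construct a VVI whose residuals at $x(w)$ are prescribed by a circuit.

**Proposition 4.2.** *Let $a_1,\dots,a_q:W\to[0,1]$ be rational affine functions. Let $g_1(w),\dots,g_q(w)$ be the values of distinct gates of a circuit with bound $\Gamma\ge q$. In time polynomial in the size of these data and in $\log\Gamma$, one can construct an affine instance with $K=\Gamma^{64}$ and $\theta(0)>0$ that has the following property.*

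*Let $w\in W$ be such that $g_l(w)=0$ for every $l$ with $a_l(w)>1-1/\Gamma$. Put*
$$s=\sum_la_l(w)g_l(w)^2,\qquad t_0=\frac2{1+s}.$$
*Then, for all $\lambda\in W$,*
$$t_0^2\sum_{l:\,a_l(\lambda)=1}g_l(w)^2-\frac C\Gamma\ \le\ \frac{\phi_\alpha(x(w),\lambda)}{K\theta(0)}\ \le\ t_0^2\sum_lg_l(w)^2+\frac C\Gamma , \tag{4.2}$$
*where $C$ is an absolute constant.*

*Proof.* All implied constants in this proof are absolute.

*Step 1: the instance.* Set
$$\delta=\Gamma^{-8},\quad b=\Gamma^{-32},\quad\Omega=6\Gamma^{10},\quad\nu=\frac{1+\delta}2,\quad\kappa=\frac1{(1+\delta)^2},$$
and $\alpha=\beta=1$, $\mu=b^2$. The variable is $x=(u,y,r)\ge0$, where $u=(t,\delta z,\delta\pi)\in\mathbb R^{1+2N}$, $y\in\mathbb R^{2N+1}$ and $r\in\mathbb R^q$. Write $\bar A(\lambda)u=A(\lambda)(t,z,\pi)$, and define the skew-symmetric matrix $Q(\lambda)$ by
$$Q(\lambda)x=\Omega\big(\bar A(\lambda)^Ty,\ -\bar A(\lambda)u,\ 0\big).$$
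Then $\|Q(\lambda)\|\le6\Gamma^{19}$.

Let $z_{(l)}$ be the coordinate of $z$ that corresponds to the gate $g_l$. Put $\zeta_l=z_{(l)}-2r_l/b$, and define $d_l$ by $d_l^Tx=b\zeta_l/2$. The vectors $d_l$ are orthogonal, and $\|d_l\|^2=1+b^2/(4\delta^2)\le1+\delta$. With $e_t$ and $e_{r_l}$ denoting coordinate vectors, let
$$F_\lambda(x)=b^2\big(\nu x+Q(\lambda)x-e_t\big)+\sum_l\Big[2\kappa a_l(\lambda)(d_l^Tx)d_l+5b\Gamma^2\big(1-a_l(\lambda)\big)e_{r_l}\Big].$$
Extend the $a_l$ to rational affine functions on $\Lambda$. Then $F_\lambda$ is affine in $\lambda$, so it has the form $\sum_i\lambda_iF_i$.

To verify (A), let $\lambda\in W$, let $T$ be the linear part of $F_\lambda$, and put $E=\sum_la_l(\lambda)(d_l^Tx)^2$. For every vector $x$,
$$2x^TTx=(1+\delta)b^2\|x\|^2+4\kappa E,$$
while
$$\|Tx\|^2\le(1+\delta^{-1})b^4(7\Gamma^{19})^2\|x\|^2+4\kappa^2(1+\delta)^2E\le\delta b^2\|x\|^2+4\kappa E .$$
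Thus (A) holds with $K=b^{-2}$.

On the orthant, $\phi_1$ is a sum over coordinates. A coordinate with value $x_i$ and operator component $f$ contributes a number $\psi$ with
$$\tfrac12f_-^2\le\psi\le\min\big\{\tfrac12f^2,\ \tfrac12f_-^2+f_+x_i\big\}. \tag{4.3}$$
The only negative component of $F_\lambda(0)$ is $-b^2$. So $\theta(0)=b^4/2$ and $K\theta(0)=b^2/2$.

*Step 2: the solution evaluates the circuit.* Let $x=x(w)$ and $g_l=g_l(w)$. Complementarity in $y$ gives $y=(\Omega/\nu)(\bar A(w)u)_+$. The remaining complementarity conditions say that $(u,r)$ minimizes, over the orthant, the convex function
$$J=\frac\nu2\big(\|u\|^2+\|r\|^2\big)-t+\frac{\Omega^2}{2\nu}\big\|(\bar A(w)u)_+\big\|^2+\frac\kappa4\sum_la_l(w)\zeta_l^2+\frac{5\Gamma^2}b\sum_l\big(1-a_l(w)\big)r_l .$$
Comparison with the origin gives $\frac\nu2\|x\|^2\le t$. Hence $\|x\|\le4$, and $\frac\nu2\|y\|^2\le t-\frac\nu2t^2\le\frac1{2\nu}$. Therefore $\|(\bar A(w)u)_+\|\le1/\Omega$, and Lemma 4.1(ii) yields
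$$\|z-tz^*\|_1\le\delta.$$

The $r_l$-component of $F_\lambda(x)$ is
$$f_l(\lambda)=b^2\nu r_l-\kappa b\,a_l(\lambda)\zeta_l+5b\Gamma^2\big(1-a_l(\lambda)\big). \tag{4.4}$$
If $r_l=0$, then $\zeta_l=z_{(l)}$. If $r_l>0$, then $f_l(w)=0$, so $\zeta_l>0$ and
$$5\Gamma^2(1-a_l(w))<\zeta_l<z_{(l)}\le5\Gamma.$$
In this case $g_l=0$ by hypothesis, and so $0<\zeta_l<z_{(l)}\le\delta$. Combining the two cases,
$$\zeta_l\ge0,\qquad r_l\le b\delta,\qquad\sum_l|\zeta_l-tg_l|\le\delta. \tag{4.5}$$

Let $J_0(t)=(1+s)t^2/4-t$, whose minimizer is $t_0$. By (4.5) and $\sum_lg_l\le\Gamma$, the minimum of $J$ is at least $J_0(t)-O(\Gamma^2\delta)$. It is at most $J_0(t_0)+O(\Gamma^2\delta)$, as one sees by taking $u=t_0(1,\delta z^*,\delta p)$ and $r=0$, with $p$ from Lemma 4.1(i). Since $J_0(t)-J_0(t_0)\ge(t-t_0)^2/4$, we get $|t-t_0|=O(\Gamma^{-3})$. Together with (4.5), this gives
$$\sum_l\big|\zeta_l^2-t_0^2g_l^2\big|=O(1/\Gamma). \tag{4.6}$$

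*Step 3: the residuals.* The $(u,y)$-part of $F_\lambda(x)$ has norm $O(b^2\Gamma^{19})$. By (4.3) it contributes between $0$ and $O(b^2\Gamma^{-26})$ to $\phi_1(x,\lambda)$. By (4.4) and (4.5),
$$f_l(\lambda)_-\le b\zeta_l,\qquad f_l(\lambda)_+\,r_l\le6b^2\Gamma^2\delta,$$
and $f_l(\lambda)_-\ge b(\kappa\zeta_l-\delta)_+$ when $a_l(\lambda)=1$. Using (4.3), $q\le\Gamma$ and $\zeta_l\le5\Gamma$, we obtain
$$\sum_{l:\,a_l(\lambda)=1}\zeta_l^2-O(\Gamma^3\delta)\le\frac{\phi_1(x,\lambda)}{b^2/2}\le\sum_l\zeta_l^2+O(\Gamma^3\delta).$$
Now (4.6) gives (4.2). □

Let $f:[0,1]^D\to[0,1]^D$ be computed by addition, rational scaling, rational constants and max, and let $0<\varepsilon\le1$. A *witness* is a point $x\in[0,1]^D$ with $\|x-f(x)\|_\infty\le\varepsilon$. Finding a witness is PPAD-hard in each of the following two settings.

**(H1)** $D=2$, and $\varepsilon$ is given in binary. Mehta [16, Theorem 14] proves hardness for exact fixed points. As in [4], a witness for a suitable exponentially small $\varepsilon$ yields an exact fixed point: minimize $\|x-f(x)\|_\infty$ over a linear piece containing the witness. The value of this linear program is either zero or at least $2^{-\mathrm{poly}}$.

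**(H2)** $D$ is part of the input, $\varepsilon$ is an absolute constant, and $f(x)=\operatorname{clip}(x+\Delta(x))$ for an affine map $\Delta:[0,1]^D\to[-1,1]^D$. Rubinstein [19] proves that finding an $\varepsilon$-Nash equilibrium of a two-action polymatrix game with payoffs in $[0,1]$ is PPAD-hard for some constant $\varepsilon$. If $\Delta$ lists the payoff differences between the two actions, every witness is such an equilibrium.

**Lemma 4.3.** *For $s\in[0,1]^D$ put $x=3s-\mathbf1$ and*
$$\Psi(s)=\operatorname{clip}\Big(\tfrac12\mathbf1+\frac{x-f(\operatorname{clip}x)}{2\varepsilon}\Big).$$
*If $s_i\in\{0,1\}$, then $\Psi_i(s)=s_i$. If no coordinate of $\Psi(s)$ lies in $\{0,1\}$, then $\operatorname{clip}x$ is a witness.*

*Proof.* The $i$th coordinate of $x-f(\operatorname{clip}x)$ is at least $1$ when $s_i=1$, and at most $-1$ when $s_i=0$. This proves the first claim. In the second case $\|x-f(\operatorname{clip}x)\|_\infty<\varepsilon$, and clipping $x$ does not increase its distance to a point of the cube. □

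We can now prove the main theorem.

**Theorem 4.4.** *Fix a rational polytope $W\subset\Lambda$ of positive dimension and a number $\rho>0$.*

(i) *If $\rho>\tau(W)$, then* RP$(W,\rho)$ *is solvable in polynomial time.*

(ii) *If $1<\rho<\tau(W)$, then* RP$(W,\rho)$ *always has a solution and is PPAD-complete.*

(iii) *If $\rho<1$, then it is NP-hard to decide whether* RP$(W,\rho)$ *has a solution.*

*Proof.* **Upper bounds.** For an affine instance and rational $w$, (2.2) is a linear complementarity problem with a positive definite matrix. It is equivalent to a convex quadratic program, so it can be solved exactly in polynomial time [13]. Also $L_0$ can be taken to have polynomial bit length.

Let $\bar w$ be the average of the vertices of $W$, and let $\bar\theta=\theta(x(\bar w))$. Lemma 2.2 gives $\bar\theta\le MK\theta^*$. If $\bar\theta=0$, return $\bar w$. Otherwise, an additive error $\varepsilon=\gamma\bar\theta/M$ increases the factor $\rho$ by at most $\gamma$. For fixed rational $\gamma>0$, this $\varepsilon$ has polynomial bit length. Theorem 3.4, applied with a rational net and a factor strictly between $\tau(W)$ and $\rho$, now proves (i).

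For $\rho>1$, color a probability vector $p$ by an index $j$ that minimizes $R_j(x(\sum_kp_k\lambda^k))$ subject to $p_j>0$. This is a Sperner coloring computable in polynomial time. By Lemma 2.2, the residual with that index is at most $K\theta^*$. On a sufficiently fine grid of polynomial bit length, any vertex of a fully colored cell therefore gives $\theta\le K\theta^*+\varepsilon$. Finding such a cell is in PPAD [17]. This proves the existence and membership claims in (ii).

**Hardness in (ii).** Fix $\rho<\rho''<\rho'<\tau(W)$ and a $\rho'$-coherent cover. The objects built in Steps 1 and 2 depend only on $W$ and these constants.

*Step 1: chains of affine functions.* Each $w\in W$ has an open neighborhood $O_w$ in $W$ with two properties.

- Every label of a point of $O_w$ is a label of $w$.
- For each edge $jk$, and each node $j=k$, of $G_{\rho'}(w)$, some rational function $a_{jk}$ feasible in (2.3) is less than $1/\rho'$ throughout $O_w$.

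Take a finite rational $\eta$-net $\{w^i\}$ of $W$ in the maximum norm, with $\eta$ rational, and put
$$V_i=\{w\in W:\|w-w^i\|_\infty<2\eta\}.$$
By the Lebesgue number lemma, we can choose $\eta$ so small that any two intersecting sets $V_i,V_{i'}$ lie in a common $O_w$. For each $i$, choose a label $j_i$ of $w^i$. Then choose a rational affine $\hat a_i\ge0$ on $W$ with $\hat a_i(\lambda^{j_i})\ge1$ and $\hat a_i<1/\rho'$ on $V_i$.

Suppose that $V_i$ and $V_{i'}$ intersect, and let $O_w$ contain both. By coherence there is a path $j_i=k_0,\dots,k_r=j_{i'}$ in $G_{\rho'}(w)$. Consider the polygonal path through the affine functions
$$\hat a_i,\ a_{k_0k_1},\ \dots,\ a_{k_{r-1}k_r},\ \hat a_{i'}.$$
Consecutive functions in this list are both at least $1$ at some vertex of $W$. So every function on the path is nonnegative on $W$, has maximum at least $1$, and is less than $1/\rho'$ on $V_i\cap V_{i'}$.

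Subdivide the path at finitely many rational points so that, on each piece, one vertex of $W$ is a maximizer throughout. Divide the function at each subdivision point by its maximum. This gives a finite chain of rational affine functions $W\to[0,1]$ from $\hat a_i/\max\hat a_i$ to $\hat a_{i'}/\max\hat a_{i'}$. All its members are less than $1/\rho'$ on $V_i\cap V_{i'}$, and *consecutive members equal $1$ at a common vertex*.

Let $a_1,\dots,a_q$ list the normalized functions $\hat a_i/\max\hat a_i$ and the members of all the chains.

*Step 2: interpolation.* Let $\Sigma$ be the simplex with one vertex for each $V_i$. Let $\Sigma_1$ consist of its vertices and of the edges that correspond to intersecting pairs. Define a continuous map $\omega$ from $\Sigma_1$ to the probability vectors on $\{1,\dots,q\}$ as follows. At vertex $i$ it is the point mass at $\hat a_i/\max\hat a_i$. Along an edge it moves the mass through the corresponding chain, using at most two consecutive members at a time.

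Extend each $\sqrt{\rho'\omega_l}$ continuously to $\Sigma$. Max–min combinations of rational affine functions are uniformly dense in the continuous functions on $\Sigma$. Approximate by such combinations, subtract a small constant and take positive parts. This gives functions $H_l$, computed by a fixed circuit, such that on $\Sigma_1$
$$0\le H_l\le\sqrt{\rho'\omega_l},\qquad\sum_lH_l^2\ge\rho''.$$

*Step 3: the reduction.* Given an instance of (H1), build the following circuit. First compute
$$s_i=\operatorname{clip}\big(2-\|w-w^i\|_\infty/\eta\big).$$
Some $s_i$ equals $1$, and $s_i>0$ only if $w\in V_i$. Then run through all pairs $i<i'$ in a fixed order, each time replacing $(s_i,s_{i'})$ by $\Psi(s_i,s_{i'})$. Finally put
$$p_i=\max_{k\le i}s_k-\max_{k<i}s_k,\qquad g_l(w)=H_l(p),$$
where an empty maximum is $0$. By Lemma 4.3, coordinates equal to $0$ or $1$ never change. Hence $p\in\Sigma$, and $p_i>0$ only if $w\in V_i$.

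Apply Proposition 4.2 with a bound $\Gamma\ge q$ so large that $1/\rho'\le1-1/\Gamma$ and $\rho''-C/\Gamma>\rho$.

Suppose that evaluating the circuit at $w$ produces no witness in any call of $\Psi$. Then every pair ends with at least one coordinate in $\{0,1\}$. So at most one final $s_i$ lies strictly between $0$ and $1$. It follows that $p$ has at most two nonzero coordinates, and that $p\in\Sigma_1$.

The indices $l$ with $g_l(w)>0$ then satisfy $a_l(w)<1/\rho'$, and the corresponding functions equal $1$ at a common vertex of $W$. Thus Proposition 4.2 applies at $w$, with $\sum_la_l(w)g_l(w)^2\le1$ and $t_0\ge1$. At the common vertex, (4.2) gives
$$\theta(x(w))\ge(\rho''-C/\Gamma)K\theta(0)>\rho K\theta^*.$$
Every solution of RP$(W,\rho)$ therefore yields a witness in polynomial time.

**Hardness in (iii).** Take a CNF formula in $D$ variables. We may assume that the all-false assignment does not satisfy it. Fix a rational affine function $a_1$ that maps $W$ onto $[0,1]$, and let $a_2=1-a_1$. We use the standard encoding of assignments by the tent map:
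$$s_1=\operatorname{clip}(4a_1(w)-3),\qquad s_{i+1}=\min\{2s_i,\,2-2s_i\}.$$
Give the $i$th positive and negative literals the values $\operatorname{clip}(\pm2^{D+1}(s_i-\frac12))$, respectively. The value of a clause is the largest value of its literals. Let $\chi(w)$ be $1$ minus the smallest value of a clause.

A literal of positive value is true under the assignment that makes variable $i$ true exactly when $s_i>\frac12$. So $\chi\equiv1$ if the formula is unsatisfiable. Conversely, as $s_1$ ranges over the odd multiples of $2^{-D-1}$ in $[0,1]$, all $2^D$ assignments occur, with $|s_i-\frac12|\ge2^{-D-1}$ for all $i\le D$. So $\chi$ vanishes at some rational $w$ if the formula is satisfiable.

Apply Proposition 4.2, with a large bound $\Gamma\ge4$, to
$$g_l=\min\{\chi,\ \operatorname{clip}(3-4a_l)\},\qquad l=1,2.$$
Its hypothesis holds at every $w$, and $t_0\ge1$. If the formula is unsatisfiable, then at every $w$ some $g_l$ equals $1$. Hence $\theta(x(w))\ge(1-C/\Gamma)K\theta(0)>\rho K\theta^*$ for all $w$.

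Now let the formula be satisfiable. Choose vertices with $a_1(\lambda^j)=a_2(\lambda^k)=1$. At their midpoint, $\chi=g_1=g_2=1$. By (4.2), both $R_j$ and $R_k$ are at least $(1-C/\Gamma)K\theta(0)$ at the corresponding solution. So Lemma 2.2 gives $\theta^*\ge(1-C/\Gamma)\theta(0)$. At a zero $w$ of $\chi$, (4.2) gives $\theta(x(w))\le(C/\Gamma)K\theta(0)$, which is at most $\rho K\theta^*$ for large $\Gamma$. □

Theorem 4.4 does not classify the boundary values $\rho=1$ and $\rho=\tau(W)$. The unsatisfiable case of (iii) also shows that the factor $K$ in Theorem 3.1 is asymptotically best possible for deterministic affine problems.

The circuits in (H1) are deep, so the instances above have exponentially large $K$. Our last result removes this feature when the number of criteria may grow.

**Theorem 4.5.** *Let $W=\Lambda$, with $m$ part of the input. There is an absolute constant $C'$ such that the following hold for affine instances with $K\le m^{C'}$.*

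(i) RP$(\Lambda,\rho)$ *is PPAD-hard for every constant $\rho>1$.*

(ii) *For fixed $\gamma\in(0,1)$, no polynomial-time algorithm achieves $\rho=2^{(\log_2m)^{1-\gamma}}$ unless every problem in PPAD is solvable in quasi-polynomial time.*

*Proof.* Take an instance of (H2) and an odd integer $H\ge3$. Identify the $m=(2D)^H$ criteria with the leaves of a complete $2D$-ary tree of height $H$, and let $a_l(\lambda)=\lambda_l$. The weight of a node is the total $w$-weight of the leaves below it. Put $\eta=2^{1-H}/m$.

At each internal node, divide the children into $D$ pairs, with weights $w_{i,0}$ and $w_{i,1}$, and compute
$$s_i=\operatorname{clip}\Big(\frac12+\frac{w_{i,0}-w_{i,1}}{2\eta}\Big).$$
Send the signal $(2\Psi_i(s)-1)_+$ to child $(i,1)$, and the signal $(1-2\Psi_i(s))_+$ to child $(i,0)$. For a leaf $l$, let $S_l$ be the sum of the $H$ signals on its path from the root, and put
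$$g_l=2^{(H-1)/2}(S_l-H+1)_+.$$
Then $g_l^2\le2^{H-1}$, and $g_l>0$ only if all signals on the path are positive.

At most one child in each pair receives a positive signal. By Lemma 4.3, its weight exceeds that of its partner by less than $\eta$. Let $\omega_k$ be the total weight of the nodes at depth $k$ that are reached through positive signals. Then $\omega_0=1$ and $\omega_{k+1}\le\omega_k/2+m\eta/4$, so
$$\omega_H\le2^{-H}+m\eta/2=2^{1-H}.$$
Hence $\sum_lw_lg_l^2\le1$, and $g_l>0$ implies $w_l\le1/4$. Proposition 4.2 therefore applies at every $w$, with $t_0\ge1$.

If no call of $\Psi$ produces a witness, then every internal node sends the signal $1$ to some child. Some leaf then has $g_l^2=2^{H-1}$. For $\Gamma\ge C$, (4.2) gives
$$\theta(x(w))\ge(2^{H-1}-1)K\theta(0)>2^{H-2}K\theta^*.$$
So every solution of RP$(\Lambda,2^{H-2})$ yields a witness.

All nodes are processed in parallel. The depth of the circuit is therefore bounded by an absolute constant, and its number of gates and its coefficients are bounded by a polynomial in $m$. We can thus take $\Gamma$, and hence $K$, polynomial in $m$.

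For constant $H$ the reduction runs in polynomial time, which proves (i). For (ii), choose $k$ with $(1+1/k)(1-\gamma)<1$, and let $H$ be the least odd integer above $(\log_22D)^k$. The reduction then runs in quasi-polynomial time. Since $\log_2m\le H^{1+1/k}$, we have $(\log_2m)^{1-\gamma}\le H-2$ for large $D$. □
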